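\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newcommand{\val}{\operatorname{val}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\TC}{\operatorname{TC}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Exact-Repair Tradeoffs Without Linearity: Two Segments for All $(n,k,d)$, and the Whole Curve and Its Rigidity for Large $d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-2em}
\begin{abstract}
Cascade codes attain the optimal storage-repair-bandwidth tradeoff among linear exact-repair regenerating codes, and are conjectured to be optimal among all codes. We prove three results for arbitrary, possibly nonlinear, codes. First, for every $n>d\ge k\ge3$, the cascade segment next to the minimum-bandwidth point and the segment next to the cut-set segment are optimal. Second, for every $k$ there is a $d_0(k)$ such that the entire cascade tradeoff is optimal when $n>d\ge d_0(k)$. Third, in that range optimal codes are rigid: after restriction to $d+1$ nodes and symmetrization, their parameters determine the joint entropy of any set of nodes and the G\'acs--K\"orner common information of any $k-1$ or fewer messages from one helper. Our $d_0(k)$ is at least exponential in $k$, and the conjecture is not settled for smaller $d$.
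\end{abstract}

\section{Introduction}

An $(n,k,d)$ regenerating code stores a file on $n$ nodes so that any $k$ nodes recover it and any $d$ nodes can repair another one. Dimakis et al.\ \cite{dimakis} determined the tradeoff between storage and repair bandwidth under functional repair. Tian \cite{tian4} showed that exact repair has a strictly worse tradeoff already for $(4,3,3)$. The best known exact-repair codes are the cascade codes of Elyasi and Mohajer \cite{cascade}, who conjectured that they are optimal. The moulin codes of \cite{moulin} have the same parameters.

Our starting point is the note \cite{tian67}, which settled $(6,5,5)$ and $(7,6,6)$ by contracting the messages sent to one node. It ended with two conjectures: that layered codes are optimal whenever $k=d=n-1$, and that linear codes achieve the whole tradeoff for all parameters. Tian proved the first in \cite{tiankd}, using conditional copies, and this settles $k=d$. In \cite{tianlin} he proved that cascade codes are optimal among \emph{linear} codes for all $(n,k,d)$, so the second conjecture is equivalent to that of Elyasi and Mohajer. For $k<d$ and arbitrary codes, the tradeoff is known for $k\le3$ (see Sasidharan et al.\ \cite{sasidharan}) and for $k=4$ (Mohajer \cite{mohajer}).

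This note proves the second conjecture for each $k$ and all but finitely many $d$, and describes the information structure of optimal codes in that range. It also establishes two boundary segments for all parameters. These extend the two inequalities of \cite{mohajer} from $k=4$ to every $k$. For $k=d$, the first of the two segments is due to Mohajer and Tandon \cite{mt}.

The linear converse of \cite{tianlin} measures the overlap among the messages of one helper by Vandermonde ranks. It combines an ordered repair inequality with a deletion inequality that compares destination sets of different sizes. We measure the overlap by a support function of the Gray--Wyner region \cite{gw}. The ordered inequality then holds for all codes (Lemma~\ref{lem:ordered}). Its proof combines Duursma's ordered repair argument \cite{duursma} with conditional copies \cite{zy}, used as in \cite{tiankd,mohajer}.

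We have no counterpart of the deletion inequality, whose proof relies on linear structure. We replace it by a stability argument. The contraction of \cite{tian67}, together with a cyclic choice of repair messages, shows that the information shared by the messages of a nearly optimal code is nearly extractable. This lets us apply the ordered inequality to a destination set of any size, with a controlled error. At each step of the resulting induction, the quantity of interest gains a factor $d-k+1$ over the error incurred in that step. This is where a large $d$ is needed.

\section{Main Results}

Node $i$ stores a function $W_i$ of a finite random file of entropy $B$, with $H(W_i)\le\alpha$. Any $k$ nodes determine the file. Any node can be recovered exactly from messages of any $d$ other nodes, where each message is a function of its sender's content and has entropy at most $\beta$. No function is assumed linear, and messages may depend on the helper set. Put
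\[
 s=d-k+1,\qquad u=\alpha-s\beta,\qquad \Delta=k\alpha-B .
\]
We write $[m]=\{1,\dots,m\}$ and $x^+=\max(x,0)$, and set $\binom ab=0$ unless $0\le b\le a$.

For every $n>d\ge k$ and each mode $a\in[k]$, there is a linear cascade code \cite{cascade} with
\begin{equation}
 \beta=\beta_a=\sum_{h=1}^a(d-k)^{a-h}\binom{k-1}{h-1},\qquad
 u=\binom{k-1}{a},\qquad \Delta=\binom{k}{a+1}.
 \label{eq:modes}
\end{equation}
The generating function of the $\beta_a$ is $x(1+x)^{k-1}/(1-(s-1)x)=\sum_{h\ge1}s^{h-1}x^h(1+x)^{k-1-h}$. Hence
\begin{equation}
 \beta_a=\sum_{h=1}^a s^{h-1}\binom{k-1-h}{a-h},\qquad a\le k-1.
 \label{eq:beta}
\end{equation}

Fix $1\le\mu\le k-2$ and define
\[
 w_\mu=\frac{(\mu+2)\Delta-ku}{\binom k{\mu+1}},\qquad
 w_{\mu+1}=\frac{ku-(\mu+1)\Delta}{\binom k{\mu+2}},\qquad
 w_a=0\ \text{ for all other }a .
\]
These are the weights for which
\begin{equation}
 u=\sum_aw_a\binom{k-1}a,\qquad \Delta=\sum_aw_a\binom k{a+1}.
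 \label{eq:weights}
\end{equation}
The segment joining modes $\mu$ and $\mu+1$ corresponds to the inequality
\begin{equation}
 \beta\ \ge\ \beta^*:=w_\mu\beta_\mu+w_{\mu+1}\beta_{\mu+1}.
 \tag{$\mathsf I_\mu$}
\end{equation}
We use two facts from \cite[Section 2.4 and Theorem 1]{tianlin}. First, $(\mathsf I_\mu)$ can be rewritten as $B\le c\alpha+c'\beta$ with $c,c'>0$. Second, the region achieved by cascade codes and space sharing is defined by $(\mathsf I_1),\dots,(\mathsf I_{k-2})$ and the cut-set bounds
\[
 B\le k\alpha,\qquad B\le(k-1)\alpha+s\beta,\qquad B\le\Bigl(kd-\tbinom k2\Bigr)\beta .
\]
The cut-set bounds hold for all codes \cite{dimakis}.

\begin{theorem}\label{thm:all}
For every $n>d\ge k\ge3$, every exact-repair code satisfies $(\mathsf I_1)$ and $(\mathsf I_{k-2})$.
\end{theorem}

\begin{theorem}\label{thm:large}
For every $k\ge3$ there is a $d_0(k)$ such that, when $n>d\ge d_0(k)$, every exact-repair code satisfies $(\mathsf I_\mu)$ for all $1\le\mu\le k-2$. For these parameters, the closure of the achievable region is exactly the cascade region.
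\end{theorem}

Any $d+1$ nodes of a code form a code, so we assume $n=d+1=k+s$ from now on. Let $S_{i\to j}$ be the message from $i$ to $j$, and let $U_j=(S_{i\to j})_{i\ne j}$. Stacking $n!$ independent copies of the code, one for each permutation of the nodes, gives a \emph{symmetric} code \cite{tian4}. Its joint law is invariant under node permutations, up to renaming the values of each variable. Since $c,c'>0$, it suffices to treat symmetric codes with $H(W_i)=\alpha$ and $H(S_{i\to j})=\beta$, and we do so throughout.

The G\'acs--K\"orner common information \cite{gk} of several variables is the largest entropy of a variable that is a function of each of them.

\begin{theorem}\label{thm:rigid}
Let $d\ge d_0(k)$ and $1\le\mu\le k-2$, and suppose that a symmetric $(d+1,k,d)$ code satisfies $(\mathsf I_\mu)$ with equality. Then
\[
 H(W_1,\dots,W_p)=p\alpha-\sum_aw_a\binom p{a+1},\qquad p\le k .
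\]
Moreover, for $1\le\lambda\le k-1$, any $\lambda$ messages sent by one helper have G\'acs--K\"orner common information exactly
\begin{equation}
 y_\lambda=\sum_aw_a\sum_{h=\lambda}^a s^{h-\lambda}\binom{k-1-h}{a-h}.
 \label{eq:y}
\end{equation}
\end{theorem}

\section{The Gray--Wyner Profile and Ordered Repair}

\subsection{Auxiliary Variables}

An \emph{auxiliary} for node $i$ is a finite random variable $Z$ jointly distributed with $W_i$. For a set $A$ of destinations and an integer $t\ge0$, let
\[
 \val_{A,t}(Z)=\sum_{j\in A}I(S_{i\to j};Z)-t\,I(W_i;Z),\qquad
 \tau_{|A|}(t)=\max_Z\val_{A,t}(Z).
\]
The maximum is the concave envelope of a continuous function on a simplex, evaluated at the law of $W_i$, so it is attained. By symmetry it depends only on $|A|$ and $t$. It is nonnegative and nondecreasing in $|A|$. Also $\tau_p(0)=p\beta$, and $\tau_p(t)=0$ for $p\le t$. As a guide, suppose that $W_i$ consists of independent symbols and that each message is a subset of them. A symbol sent to $\ell$ members of $A$ then contributes $(\ell-t)^+$ to $\tau_{|A|}(t)$.

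To \emph{attach} an auxiliary to node $i$ is to sample it from its conditional law given $W_i$, independently of all variables already present. Suppose that $Z=(Z_v)_v$ consists of auxiliaries attached to the nodes $v$, and that $C$ is a function of the file $F$. The $Z_v$ are independent given $F$, so
\begin{equation}
 I(F;Z\mid C)\le\sum_v\bigl[H(Z_v\mid C)-H(Z_v\mid W_v)\bigr].
 \label{eq:copies}
\end{equation}

\subsection{The Ordered Inequality}

\begin{lemma}\label{lem:ordered}
Attach an auxiliary $Z_v$ to every node $v$, and put $X_i=(W_1,\dots,W_{i-1},Z)$ for $i\le k$. For $1\le m\le k$, $A=[m]$ and $t\ge1$,
\begin{multline}
 \sum_{i\le m}\bigl[\val_{[i-1],t-1}(X_i)-\val_{[i-1],t}(Z_i)\bigr]
 +\sum_{m<i\le k}\bigl[\val_{A,t}(X_i)-\val_{A,t}(Z_i)\bigr]\\
 \ge mu-t\Delta+\sum_{v>k}\val_{A,t}(Z_v).
 \label{eq:ordered}
\end{multline}
Here $X_i$ and $Z_i$ are regarded as auxiliaries for node $i$.
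\end{lemma}

\begin{proof}
Write $S_{j\to j}=W_j$. Fix $j\le m$. By the chain rule and the repair of node $j$,
\[
 \sum_{i=j}^kH(S_{i\to j}\mid X_i)
 \le H\bigl((S_{i\to j})_{j\le i\le k}\mid X_j\bigr)
 \le H\bigl((S_{v\to j})_{j<v\le n}\mid X_j\bigr)
 \le\sum_{v>j}H(S_{v\to j}\mid Z_v).
\]
Rearranging gives
\begin{equation}
 I(W_j;Z_j)+\sum_{i=j}^kI(S_{i\to j};X_i\mid Z_i)\ge u+\sum_{v>k}I(S_{v\to j};Z_v).
 \label{eq:column}
\end{equation}
The first $k$ nodes determine the file, so \eqref{eq:copies} gives
\begin{equation}
 \sum_{i\le k}I(W_i;X_i\mid Z_i)=\sum_{i\le k}H(W_i\mid Z_i)-H(F\mid Z)
 \le\Delta+\sum_{v>k}I(W_v;Z_v).
 \label{eq:budget}
\end{equation}
Sum \eqref{eq:column} over $j\le m$ and subtract $t$ times \eqref{eq:budget}. Since $X_i$ contains $Z_i$, the terms that belong to node $i$ add up to the $i$th bracket in \eqref{eq:ordered}.
\end{proof}

Choose each $Z_v$ to maximize the value in which it appears. The second sum in \eqref{eq:ordered} is then at most zero, and we obtain
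\begin{equation}
 \sum_{p=0}^{m-1}\bigl[\tau_p(t-1)-\tau_p(t)\bigr]\ge mu-t\Delta+s\,\tau_m(t),\qquad 1\le m\le k.
 \label{eq:profile}
\end{equation}
For $m=k$, this is the counterpart for arbitrary codes of the ordered repair inequality in \cite[Proposition 1]{tianlin}.

\subsection{Proof of Theorem \ref{thm:all}}

With $m=t+1$, inequality \eqref{eq:profile} reads $\tau_t(t-1)\ge(t+1)u-t\Delta+s\,\tau_{t+1}(t)$. Starting from $\beta=\tau_1(0)$ and iterating,
\[
 \beta\ge\sum_{t=1}^{k-1}s^{t-1}\bigl((t+1)u-t\Delta\bigr).
\]
By \eqref{eq:modes} and \eqref{eq:beta}, modes $k-2$ and $k-1$ give equality. This inequality is therefore $(\mathsf I_{k-2})$.

For $(\mathsf I_1)$, take $\mu=1$ and put $g=ku-2\Delta=\binom k3w_2$. Inequality \eqref{eq:profile} with $(m,t)=(k,2)$ gives $\sum_{p<k}\tau_p(1)\ge g$. We claim that
\begin{equation}
 k\,\tau_{k-1}(1)\ge3g.
 \label{eq:three}
\end{equation}
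For $i\le k$, let $P_i$ and $Q_i$ be the tuples of messages from $i$ to $[i-1]$ and to $[k]\setminus[i]$, respectively. Let $V_i$ be the tuple of messages to $i$ from $[k]\setminus\{i\}$. The quantity $\tau_p(1)$ equals $p\beta$ minus the joint entropy of $p$ messages from one helper, the maximum being attained when $Z$ is the tuple of these messages. Hence
\begin{equation}
 \tau_{k-1}(1)=\tau_{i-1}(1)+\tau_{k-i}(1)+I(P_i;Q_i).
 \label{eq:split}
\end{equation}
Both $P_i$ and $Q_i$ are functions of $W_i$, and $H(W_i\mid V_i)\le s\beta$. Thus
\[
 I(P_i;Q_i)\ge I(P_i;V_i)-I(P_i;V_i\mid Q_i)\ge u-I(W_i;V_i\mid P_i)-I(W_i;V_i\mid Q_i).
\]
The variables $W_1,\dots,W_{i-1},P_{i+1},\dots,P_k$ determine $V_i$. Revealing all the $P_i$ and then $W_1,\dots,W_k$ in order gives
\[
 B\le\sum_i\bigl[H(P_i)+H(W_i\mid P_i,V_i)\bigr]=k\alpha-\sum_iI(W_i;V_i\mid P_i).
\]
So $\sum_iI(W_i;V_i\mid P_i)\le\Delta$. Reversing the order gives the same bound for the $Q_i$, and therefore $\sum_iI(P_i;Q_i)\ge g$. Summing \eqref{eq:split} over $i$ proves \eqref{eq:three}.

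Finally, \eqref{eq:profile} with $(m,t)=(k-1,1)$ gives
\begin{align*}
 \binom{k-1}2\beta&\ge(k-1)u-\Delta+\sum_{p<k}\tau_p(1)+(s-1)\tau_{k-1}(1)\\
 &\ge(k-1)u-\Delta+g+\frac{3(s-1)}k\,g
 =\binom{k-1}2\bigl(w_1+(s+k-2)w_2\bigr).
\end{align*}
Since $\beta_1=1$ and $\beta_2=s+k-2$, this is $(\mathsf I_1)$.\qed

\section{Large Repair Degree}

Fix $k\ge3$ and $1\le\mu\le k-2$, and put $\Lambda=\mu+1$. The notation $O(x)$ denotes a quantity of absolute value at most $Cx$, where $C$ depends only on $k$. In particular, $C$ does not depend on $s$ or on the code. We write $W_T=(W_j)_{j\in T}$.

\subsection{Model Values and the Excess}

We compare the code with a model in which each node consists of independent symbols, each sent to a set of destinations. The model is only a list of numbers, and we do not assume that they are nonnegative.

The numbers $y_\lambda$ in \eqref{eq:y} satisfy $y_1=\beta^*$, $y_\Lambda=w_\Lambda$, $y_\lambda=0$ for $\lambda>\Lambda$, and
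\begin{equation}
 y_\lambda=\sum_aw_a\binom{k-1-\lambda}{a-\lambda}+s\,y_{\lambda+1}.
 \label{eq:yrec}
\end{equation}
Let $K$ be a set of $k-1$ destinations. Define $z_1,\dots,z_{k-1}$ by $y_{|L|}=\sum_{L\subseteq L'\subseteq K}z_{|L'|}$ for nonempty $L\subseteq K$. Then $z_\Lambda=w_\Lambda$, and $z_\lambda=0$ for $\lambda>\Lambda$. For $A\subseteq K$, let
\[
 \tau^*_{|A|}(t)=\sum_{\varnothing\ne L\subseteq K}z_{|L|}\,(|L\cap A|-t)^+ .
\]
In particular, $\tau^*_p(0)=p\beta^*$, $\tau^*_\lambda(\lambda-1)=y_\lambda$ and $\tau^*_p(\mu)=w_\Lambda\binom p\Lambda$. Also let
\[
 \delta^*_p=\sum_aw_a\binom pa,\qquad
 \pi_m(t)=\sum_{J\subseteq[k]}w_{|J|-1}\,(|J\cap[m]|-t)^+ .
\]
For $1\le m\le k-1$ and $t\ge1$, the model satisfies
\begin{equation}
 \sum_{p=0}^{m-1}\bigl[\tau^*_p(t-1)-\tau^*_p(t)\bigr]=\pi_m(t)+s\,\tau^*_m(t).
 \label{eq:model}
\end{equation}
To see this, expand $(x-t)^+=\sum_{\lambda>t}\kappa_\lambda\binom x\lambda$ on the integers $0\le x\le k$. Taking differences gives $(x-t+1)^+-(x-t)^+=\sum_\lambda\kappa_\lambda\binom x{\lambda-1}$. We also have $\sum_Lz_{|L|}\binom{|L\cap A|}\lambda=\binom{|A|}\lambda y_\lambda$ for $\lambda\ge1$. The two sides of \eqref{eq:model} are therefore
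\[
 \sum_\lambda\kappa_\lambda\binom m\lambda y_{\lambda-1}
 \qquad\text{and}\qquad
 \sum_\lambda\kappa_\lambda\binom m\lambda\Bigl[\sum_aw_a\binom{k-\lambda}{a+1-\lambda}+s\,y_\lambda\Bigr],
\]
which agree by \eqref{eq:yrec}.

Inequality \eqref{eq:profile} has $mu-t\Delta$ in place of $\pi_m(t)$, so it is not tight for small $m$. Our aim is to recover $\pi_m(t)$ up to a small error. For $1\le\lambda\le\Lambda$, define
\[
 x_\lambda=\max_{0\le p\le k-1}\bigl[\tau_p(\lambda-1)-\tau^*_p(\lambda-1)\bigr],\qquad
 \eps=\max_\lambda s^{\lambda-\Lambda}x_\lambda,\qquad
 \eps_\lambda=s^{\Lambda-\lambda}\eps .
\]
The choice $p=0$ shows that $x_\lambda\ge0$. We have $\eps=\eps_\Lambda\le\dots\le\eps_1$, and
\begin{equation}
 \tau_p(\lambda-1)\le\tau^*_p(\lambda-1)+\eps_\lambda,\qquad p\le k-1,\quad 1\le\lambda\le\Lambda .
 \label{eq:upper}
\end{equation}

\subsection{Contraction and the Stored Contents}

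For $|T|=p$ and $i\notin T$, define
\begin{align*}
 \delta_p&=I(W_i;W_T),\\
 b_p&=I(S_{i\to j};W_T) &&(j\in T),\\
 c_p&=I(W_i;W_T,U_j\mid S_{i\to j}) &&(j\notin T\cup\{i\}).
\end{align*}
Thus $c_p$ is the analogue of $\delta_p$ in the contracted system of \cite{tian67}, in which $U_j$ is given.

\begin{lemma}\label{lem:source}
For $1\le p\le k-1$, each of
\[
 \delta_p-\delta^*_p,\qquad c_{p-1}-\delta^*_{p-1},\qquad b_p-(\delta^*_p-\delta^*_{p-1}),\qquad \tau_p(\Lambda)
\]
is $O(\eps)$. Also $I(S_{i\to j};W_T)=O(\eps)$ whenever $i,j\notin T$ and $|T|\le k-1$.
\end{lemma}

\begin{proof}
Let $\sigma=\delta_{k-1}-u$. The repair of node $k$ gives
\[
 \alpha-\delta_{k-1}\le\sum_{v>k}H(S_{v\to k}\mid W_{[k-1]})=s\beta-s\,I(S_{n\to k};W_{[k-1]}).
\]
Hence $0\le I(S_{i\to j};W_T)\le\sigma$ whenever $i,j\notin T$ and $|T|\le k-1$.

Next apply the proof of Lemma~\ref{lem:ordered} with constant auxiliaries, $m=k$ and $t=\Lambda$. For $j=k$, inequality \eqref{eq:column} has slack $\sigma$. With $D_p=p\,b_p-\mu\delta_p$ and $D_0=0$, we obtain
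\[
 \sum_{p<k}D_p\ge ku-\Lambda\Delta+\sigma=\sum_{p<k}w_\Lambda\binom p\Lambda+\sigma .
\]
On the other hand, $D_p=\val_{T,\mu}(W_T)\le w_\Lambda\binom p\Lambda+\eps$ by \eqref{eq:upper}. It follows that $\sigma\le k\eps$ and $D_p=w_\Lambda\binom p\Lambda+O(\eps)$. In the same way, \eqref{eq:profile} with $(m,t)=(k,\Lambda)$ gives $\tau_k(\Lambda)\le k\eps$, and hence $\tau_p(\Lambda)=O(\eps)$.

The pair $(W_{[k-1]},U_k)$ determines the file. By the chain rule,
\[
 \sum_{p=0}^{k-2}c_p=(k-1)(\alpha-\beta)-B+H(U_k)\le\Delta-u=\sigma+\sum_{p=0}^{k-2}\delta_p .
\]
Since $U_j$ determines $W_j$,
\[
 c_p\ge\delta_{p+1}-b_{p+1}\ge I(W_i;W_T\mid S_{i\to j})\ge\delta_p-\sigma .
\]
These two displays imply $c_p=\delta_p+O(\eps)$ and $b_{p+1}=\delta_{p+1}-\delta_p+O(\eps)$. Therefore
\[
 p(\delta_p-\delta_{p-1})-\mu\delta_p=w_\Lambda\binom p\Lambda+O(\eps).
\]
The sequence $\delta^*$ satisfies this recurrence without error, and $\delta_{k-1}=u+\sigma=\delta^*_{k-1}+O(\eps)$. Downward induction gives $\delta_p=\delta_p^*+O(\eps)$, and the claims about $b_p$ and $c_{p-1}$ follow.
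\end{proof}

We will often use the values $\delta^*_p=0$ for $p<\mu$, $\delta^*_\mu=w_\mu$, and $\delta^*_\Lambda=w_\Lambda+\Lambda w_\mu$.

\subsection{Extracting Common Information}

Fix a node $i$, and abbreviate $W=W_i$ and $S_j=S_{i\to j}$. The \emph{defect} of an auxiliary $Y$ for a destination set $L$ is
\[
 \df_L(Y)=\sum_{j\in L}I(W;Y\mid S_j)=I(W;Y)-\val_{L,|L|-1}(Y).
\]
For $\lambda=|L|\le\Lambda$, inequality \eqref{eq:upper} gives
\begin{equation}
 I(W;Y)\le y_\lambda+\eps_\lambda+\df_L(Y).
 \label{eq:mass}
\end{equation}
We call $Y$ a \emph{common part} for $L$ if $\df_L(Y)=O(\eps_\lambda)$ and $I(W;Y)\ge y_\lambda-O(\eps_\lambda)$. Common parts will be built by a downward induction on $\lambda$. The induction has fewer than $k$ steps, so the implied constants depend only on $k$.

Suppose that $Y$ is independent of $(X,X')$ given $W$. Then $I(W;Y\mid X)=H(Y\mid X)-H(Y\mid W)$, which can only decrease when $X$ is enlarged. Consequently, defects are subadditive over auxiliaries that are independent given $W$. Also, for $j\in L$,
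\begin{align}
 I(S_j;Y\mid X)&\ge I(W;Y\mid X)-\df_L(Y),\label{eq:F1}\\
 I(X;Y\mid X')&\le I(S_j;X\mid X')+\df_L(Y).\label{eq:F2}
\end{align}
For \eqref{eq:F2}, note that $I(X;Y\mid X',S_j)\le I(W;Y\mid S_j)$. Applying \eqref{eq:mass} to the pair $(X,Y)$ shows that common parts are nearly maximal:
\begin{equation}
 \text{$Y$ is a common part for $L$ and $\df_L(X)=O(\eps_\lambda)$}\quad\Longrightarrow\quad I(W;X\mid Y)=O(\eps_\lambda).
 \label{eq:maximal}
\end{equation}

For $|L|=\Lambda$, the tuple $W_L$ does not serve as a common part. It also reveals the dependence of $W$ on proper subsets of $L$. The next lemma removes that dependence.

\begin{lemma}[Cyclic extraction]\label{lem:cyclic}
Let $|L|=\Lambda$ and $i\notin L$, and let $l\mapsto l^+$ be a cyclic permutation of $L$. Then $G_L=(S_{l\to l^+})_{l\in L}$ is a common part for $L$ at node $i$.
\end{lemma}

\begin{proof}
We pass from $W_L$ to $G_L$ by replacing the variables $W_l$ with $S_{l\to l^+}$ one at a time. Let $V_v$ denote the current variable of node $v$, with $V_i=W$ throughout.

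Fix $j\in L$. Initially $I(S_j;V_L)=b_\Lambda=w_\Lambda+\mu w_\mu+O(\eps)$. The replacement at $l$ lowers this by at most $I(W_l;S_j,V_{L\setminus\{l\}}\mid S_{l\to l^+})$. The column $U_{l^+}$ determines $W_{l^+}$, and it also determines $S_j$ when $l^+=j$. So the loss is at most $c_{\mu-1}=O(\eps)$ for the one $l$ with $l^+=j$. It is at most $c_\mu=w_\mu+O(\eps)$ for each of the other $\mu$ nodes. Hence
\begin{equation}
 I(S_j;G_L)\ge w_\Lambda-O(\eps),\qquad j\in L.
 \label{eq:cyclow}
\end{equation}

For the matching upper bound, write $\TC(V_J)=\sum_{v\in J}H(V_v)-H(V_J)$. Replacing $W_v$ by $S_{v\to j}$ lowers $\TC(V_J)$ by exactly $I(W_v;V_{J\setminus\{v\}}\mid S_{v\to j})$.

Consider any set $J'$ of $\Lambda$ nodes, each of which holds either its content or a message to another node of $J'$. We have $\TC(W_{J'})=w_\mu+O(\eps)$, and each replacement within $J'$ costs at most $c_{\mu-1}=O(\eps)$. Any $\mu$ nodes have total correlation $O(\eps)$. Therefore
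\begin{equation}
 \TC(V_{J'})\ge w_\mu-O(\eps),\qquad I(V_v;V_{J'\setminus\{v\}})\ge w_\mu-O(\eps)\quad(v\in J').
 \label{eq:survive}
\end{equation}

Now let $J=L\cup\{i\}$, so that $\TC(W_J)=w_\Lambda+(\Lambda+1)w_\mu+O(\eps)$. The replacement at $l$ lowers $\TC(V_J)$ by at least
\[
 I(W_l;V_{J\setminus\{l,l^+\}}\mid S_{l\to l^+})
 =I(W_l;V_{J\setminus\{l,l^+\}})-I(S_{l\to l^+};V_{J\setminus\{l,l^+\}})\ge w_\mu-O(\eps).
\]
The last step uses Lemma~\ref{lem:source}, and \eqref{eq:survive} with $J'=J\setminus\{l^+\}$. The latter applies because no node other than $l$ is replaced by a message to $l^+$. After all $\Lambda$ replacements, $\TC(V_J)\le w_\Lambda+w_\mu+O(\eps)$. Also $\TC(V_L)\ge w_\mu-O(\eps)$ by \eqref{eq:survive}. Subtracting gives $I(W;G_L)\le w_\Lambda+O(\eps)$. Together with \eqref{eq:cyclow} and $y_\Lambda=w_\Lambda$, this proves the lemma.
\end{proof}

\subsection{Families of Common Parts}\label{sec:families}

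Fix $1\le t\le\mu$ and put $\eta=\eps_{t+1}$. In this subsection we assume that common parts exist for all sizes $t+1,\dots,\Lambda$. For size $\Lambda$ we use the law of $G_L$.

Fix a node $i$ and a set $K$ of $k-1$ destinations. For every $L\subseteq K$ with $t<|L|\le\Lambda$, attach a common part $Y_L$ to node $i$. Order these sets so that their sizes are nonincreasing. Write $Y_{<L}$ for the tuple of common parts that precede $Y_L$, and $Y$ for the tuple of all of them. Put $M_L=I(W;Y_L\mid Y_{<L})$.

\begin{lemma}\label{lem:family}
We have $M_L=z_{|L|}+O(\eta)$, and $I(S_j;Y_L\mid Y_{<L})=O(\eta)$ for $j\in K\setminus L$. Moreover,
\begin{equation}
 \tau_p(t)\ge\tau^*_p(t)-O(\eta),\qquad p\le k-1 .
 \label{eq:lower}
\end{equation}
\end{lemma}

\begin{proof}
We prove the first two claims by induction along the order. Let $\lambda=|L|$. By conditional independence and the chain rule,
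\[
 I(W;Y_L)=M_L+\sum_{L'<L}I(Y_L;Y_{L'}\mid Y_{<L'}).
\]
If $L'\supset L$, the summand is at most $M_{L'}$. Otherwise there is a $j\in L\setminus L'$, and the summand is $O(\eta)$ by \eqref{eq:F2} and the induction hypothesis. Thus $\sum_{L'\supseteq L}M_{L'}\ge y_\lambda-O(\eta)$.

Conversely, this sum is at most $I\bigl(W;(Y_{L'})_{L'\supseteq L}\bigr)$, which is at most $y_\lambda+O(\eta)$ by \eqref{eq:mass}. The definition of $z$ and the induction hypothesis now give $M_L=z_\lambda+O(\eta)$.

For $j\in K\setminus L$, the chain rule and \eqref{eq:F1} give
\[
 \val_{K,\lambda}(Y_{<L},Y_L)\ge\sum_{L'\le L}(|L'|-\lambda)M_{L'}+I(S_j;Y_L\mid Y_{<L})-O(\eta).
\]
The sum on the right equals $\tau^*_{k-1}(\lambda)+O(\eta)$. The left side is at most $\tau^*_{k-1}(\lambda)+O(\eta)$, by \eqref{eq:upper} if $\lambda<\Lambda$ and by Lemma~\ref{lem:source} if $\lambda=\Lambda$. This proves the second claim.

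For \eqref{eq:lower}, take $A\subseteq K$ with $|A|=p$, and keep only the $Y_L$ with $|L\cap A|>t$. Discarding the others can only increase each $M_L$. By \eqref{eq:F1}, the resulting tuple has $\val_{A,t}\ge\sum_L(|L\cap A|-t)^+M_L-O(\eta)$.
\end{proof}

\begin{lemma}\label{lem:seen}
For $T\subseteq K$, the quantity $\omega_L(T)=I(Y_L;W_T\mid Y_{<L})$ satisfies
\[
 \omega_L(T)=w_{|L|}\,\ind[L\subseteq T]+O(\eta).
\]
\end{lemma}

\begin{proof}
Note that $M_L-\omega_L(T)=I(W;Y_L\mid Y_{<L},W_T)$.

First let $|L|=\Lambda$. Lemma~\ref{lem:cyclic} and \eqref{eq:maximal} give $I(W;Y_L\mid W_L)\le I(W;Y_L\mid G_L)=O(\eps)$. If $L\subseteq T$, it follows that $\omega_L(T)=M_L-O(\eps)=w_\Lambda+O(\eta)$.

If instead there is an $h\in L\setminus T$, split $(Y_{<L},Y_L)$ into the tuple $Y^+$ of parts whose sets contain $h$ and the tuple $Y^-$ of the others. All these sets have size $\Lambda$. By \eqref{eq:F2} and Lemma~\ref{lem:source},
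\begin{align*}
 \omega_L(T)&\le I(Y^+;W_T,Y^-)\le I(S_h;W_T,Y^-)+O(\eps)\\
 &\le I(S_h;W_{K\setminus\{h\}})+I(W;Y^-\mid W_{K\setminus\{h\}})+O(\eps)=O(\eps).
\end{align*}
This finishes the proof when $t=\mu$.

Suppose that $t<\mu$, and let $L\subseteq T$ with $|L|=\mu$. Then $\df_L(W_L)\le\mu c_{\mu-1}=O(\eps)$. So \eqref{eq:maximal} gives
\[
 I(W_L;Y_L)=\delta_\mu-I(W;W_L\mid Y_L)=w_\mu+O(\eta).
\]
For each $L'<L$ we have $I(W_L;Y_{L'}\mid Y_{<L'})=O(\eta)$. If $|L'|=\Lambda$, this is the case just proved. If $|L'|=\mu$, it follows from Lemma~\ref{lem:family} and \eqref{eq:F2}, applied with $W_L$ in the role of $Y$ and with $j\in L\setminus L'$. Hence
\[
 \omega_L(T)\ge I(W_L;Y_L)-I(W_L;Y_{<L})\ge w_\mu-O(\eta).
\]
We now have $\omega_L(T)\ge w_{|L|}\ind[L\subseteq T]-O(\eta)$ for every $L$. The matching upper bounds follow from
\[
 \sum_L\omega_L(T)=I(Y;W_T)\le\delta_{|T|}=\sum_{L\subseteq T}w_{|L|}+O(\eps).\qedhere
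\]
\end{proof}

The next lemma takes the place of the deletion inequality. An auxiliary that contains $W_T$ must pay for the information in $W_T$ that is sent to too few members of $A$.

\begin{lemma}\label{lem:pay}
Let $A\subseteq T\subseteq K$, and let $X$ be a finite random variable, jointly distributed with the code, that determines $W_T$. Then
\[
 \val_{A,t}(X)\le\tau^*_{|A|}(t)-\sum_{L\subseteq T}w_{|L|}\,(t-|L\cap A|)^++O(\eta).
\]
\end{lemma}

\begin{proof}
Attach the family $Y$ after $X$, and put $N_L=I(W;Y_L\mid Y_{<L},W_T)$. By Lemmas \ref{lem:family} and~\ref{lem:seen},
\begin{equation}
 N_L=z_{|L|}-w_{|L|}\ind[L\subseteq T]+O(\eta).
 \label{eq:N}
\end{equation}
Since $0\le I(W;Y_L\mid Y_{<L},X)\le N_L$, the chain rule and \eqref{eq:F1} give
\[
 \val_{A,t}(X,Y)\ge\val_{A,t}(X)-\sum_{|L|>t}(t-|L\cap A|)^+N_L-O(\eta).
\]
For $j\in K\setminus A$, Lemma~\ref{lem:source} and \eqref{eq:F1} give
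\[
 I(S_j;X,Y)\ge I(S_j;W_T)+I(S_j;Y\mid W_T)
 \ge\sum_{j\in L\subseteq T}w_{|L|}+\sum_{L\ni j,\ |L|>t}N_L-O(\eta).
\]
Add these inequalities. For $|L|>t$, the coefficient of $N_L$ is
\[
 g_L=|L\setminus A|-(t-|L\cap A|)^+=(|L|-t)-(|L\cap A|-t)^+ ,
\]
and so
\[
 \val_{K,t}(X,Y)\ge\val_{A,t}(X)+\sum_{L\subseteq T}w_{|L|}|L\setminus A|+\sum_{|L|>t}g_LN_L-O(\eta).
\]
Substitute \eqref{eq:N}. The terms in $z$ sum to $\tau^*_{k-1}(t)-\tau^*_{|A|}(t)$. The terms in $w$ sum to $\sum_{L\subseteq T}w_{|L|}(t-|L\cap A|)^+$, because $w_{|L|}=0$ for $|L|<t$ and $|L\setminus A|=t-|L\cap A|$ for $|L|=t$. Finally, $\val_{K,t}(X,Y)\le\tau^*_{k-1}(t)+\eta$ by \eqref{eq:upper}.
\end{proof}

We apply Lemma~\ref{lem:pay} to the second sum in \eqref{eq:ordered}, with $m\le k-1$ and $A=[m]$. At node $i$, where $m<i\le k$, take $K=[k]\setminus\{i\}$ and $T=[i-1]$. Putting $J=L\cup\{i\}$, the subtracted terms add up to $\sum_{J\not\subseteq A}w_{|J|-1}(t-|J\cap A|)^+$, where $J$ ranges over subsets of $[k]$. Sets $J\subseteq A$ may be included in this sum, since $w_{|J|-1}\neq0$ implies $|J|>t$. By \eqref{eq:weights},
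\[
 mu-t\Delta=\sum_{J\subseteq[k]}w_{|J|-1}(|J\cap A|-t).
\]
The two sums add up to $\pi_m(t)$. Thus, for all choices of the auxiliaries in Lemma~\ref{lem:ordered},
\begin{multline}
 \sum_{i\le m}\bigl[\val_{[i-1],t-1}(X_i)-\val_{[i-1],t}(Z_i)\bigr]\\
 \ge\pi_m(t)+s\,\tau^*_m(t)+\sum_{m<v\le n}\bigl[\val_{A,t}(Z_v)-\tau^*_m(t)\bigr]-O(\eta).
 \label{eq:local}
\end{multline}
Only the at most $k$ nodes $m<i\le k$ contribute to the error term, which therefore carries no factor $s$.

\subsection{The Induction Step}

\begin{lemma}\label{lem:exist}
Common parts exist for all sizes $2,\dots,\Lambda$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:cyclic} handles size $\Lambda$. Let $2\le t\le\mu$, and assume that common parts exist for all larger sizes. Use \eqref{eq:local} with $m=t+1$. Take $Z_v$ to be constant for $v\le m$, and to be a common part for $[m]$ for $v>m$.

For $v>m$ we have $\val_{[m],t}(Z_v)\ge\tau^*_m(t)-O(\eta)$. By \eqref{eq:model}, $\pi_m(t)+s\,\tau^*_m(t)=y_t$. Also $n\eta\le(k+1)s\eta=O(\eps_t)$. On the left of \eqref{eq:local}, the terms with $i\le t$ are at most zero, because they involve at most $t-1$ destinations. Hence
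\[
 I(W_m;X_m)\ge\val_{[t],t-1}(X_m)\ge y_t-O(\eps_t).
\]
For $j\in[t]$, the column $U_j$ determines $W_j$ and every $S_{v\to j}$. By \eqref{eq:copies} and Lemma~\ref{lem:source},
\[
 I(W_m;X_m\mid S_{m\to j})
 \le c_{t-1}+I(F;Z\mid W_{[t]\setminus\{j\}},U_j)
 \le c_{t-1}+\sum_{v>m}I(W_v;Z_v\mid S_{v\to j})=O(\eps_t).
\]
So $X_m$ is a common part for $[t]$ at node $m$. By symmetry, common parts exist for every node and every destination set of size $t$.
\end{proof}

In particular, the results of Section~\ref{sec:families} hold for every $1\le t\le\mu$.

\subsection{Proofs of Theorems \ref{thm:large} and \ref{thm:rigid}}

Write $e_p(t)=\tau_p(t)-\tau^*_p(t)$. Choose maximizing auxiliaries in \eqref{eq:local} and subtract \eqref{eq:model}. Then use \eqref{eq:lower} to drop the terms $e_p(t)$ with $p<m$. This gives
\begin{equation}
 \sum_{p=0}^{m-1}e_p(t-1)\ge(n-m)\,e_m(t)-C\eps_{t+1},\qquad 1\le m\le k-1,\quad 1\le t\le\mu,
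 \label{eq:growth}
\end{equation}
where $C$ depends only on $k$. Taking an $m$ that attains $x_{t+1}$, we find
\[
 k\,x_t\ge s\,x_{t+1}-C\eps_{t+1}.
\]
This also holds, trivially, if $x_{t+1}=0$. In terms of $\xi_\lambda=s^{\lambda-\Lambda}x_\lambda$, it reads $\xi_t\ge(\xi_{t+1}-C\eps/s)/k$. Some $\xi_\lambda$ equals $\eps$. Iterating downward from that index gives
\[
 \xi_1\ge\Bigl(k^{-\mu}-\frac Cs\Bigr)\eps .
\]
Choose $d_0(k)$ so that $d\ge d_0(k)$ implies $s\ge2Ck^\mu$ for every $\mu\le k-2$. Since $x_1=(k-1)(\beta-\beta^*)^+$, we conclude that
\begin{equation}
 (k-1)(\beta-\beta^*)^+\ge\frac{s^\mu}{2k^\mu}\,\eps .
 \label{eq:stability}
\end{equation}

Suppose that $\beta\le\beta^*$. Then $\eps=0$ by \eqref{eq:stability}. Inequality \eqref{eq:growth} with $(m,t)=(2,1)$, followed by \eqref{eq:lower}, gives
\[
 \beta-\beta^*\ge(n-2)\,e_2(1)\ge0 .
\]
So $\beta<\beta^*$ is impossible, and $(\mathsf I_\mu)$ holds. With the cut-set bounds and the cascade construction, this proves Theorem~\ref{thm:large}.

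If $\beta=\beta^*$, then $\eps=0$ and every error term above vanishes. Lemma~\ref{lem:source} gives
\[
 H(W_1,\dots,W_p)=p\alpha-\sum_{q<p}\delta^*_q=p\alpha-\sum_aw_a\binom p{a+1}.
\]

Let $|L|=\lambda\le k-1$. A common function of the messages $(S_j)_{j\in L}$ has defect zero, so its entropy is at most $\tau_\lambda(\lambda-1)$. This is at most $y_\lambda$ by \eqref{eq:upper} when $\lambda\le\Lambda$. When $\lambda>\Lambda$, it is at most $\tau_{k-1}(\Lambda)=0$.

For the reverse inequality with $2\le\lambda\le\Lambda$, Lemma~\ref{lem:exist} gives an auxiliary $Y$ with $I(W;Y)\ge y_\lambda$ and $I(W;Y\mid S_j)=0$ for all $j\in L$. The conditional law of $Y$ given $W$, viewed as a random variable, is then a function of each $S_j$. Its entropy is at least $I(W;Y)$. For $\lambda=1$ the claim is simply $\beta=y_1$. This proves Theorem~\ref{thm:rigid}.\qed

\section{Conclusion}

For each $k$, nonlinear exact-repair codes can improve on cascade codes for at most finitely many repair degrees $d$. For no parameters can they improve on the segments $(\mathsf I_1)$ and $(\mathsf I_{k-2})$. When $d$ is large, the messages of an optimal code share true common functions, in exactly the amounts found in the cascade construction. Inequality \eqref{eq:stability} and Lemmas \ref{lem:source} and~\ref{lem:exist} give an approximate version of this statement for nearly optimal codes.

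We have not proved the full conjecture. Our argument does not cover $(\mathsf I_\mu)$ for $2\le\mu\le k-3$ and $k<d<d_0(k)$, a range that includes high-rate codes. The threshold $d_0(k)$ can be extracted from the proof, but we have not computed it. Lemmas \ref{lem:ordered}--\ref{lem:exist} hold for all $d$. Large $d$ is used only in the last step, where the factor $s$ must outweigh the error in Lemma~\ref{lem:pay}.

\section*{Disclosure of AI Usage}

This note was written by an AI system. The proofs use no computer calculation.

\end{document}
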